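# Analysis of Temporal-Difference Learning without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference learning, TD(λ), is the basic method for value prediction in reinforcement learning. Its theory with linear function approximation mostly assumes a fixed, mixing Markov chain. That assumption fails once the learner's own estimates choose the actions. We analyze the unmodified, unprojected algorithm on arbitrary adapted data, using a Lyapunov function that couples the parameter error with the eligibility trace. The largest stepsize that is stable on every trajectory turns out to be $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$, up to universal constants. Below this threshold we prove a parameter tracking bound under conditional excitation alone. We also prove a prediction bound, with the optimal approximation factor, that needs no excitation. In particular, online linear SARSA(λ) with ε-greedy exploration cannot diverge on a finite communicating Markov decision process.

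## I. Introduction

The TD(λ) algorithm [1] estimates discounted future rewards from a single stream of experience, at a cost per step that is linear in the number of features. It underlies many policy evaluation and actor–critic methods. Applied to state–action features, with actions chosen from the current estimate, it is the control algorithm SARSA(λ).

For a fixed ergodic Markov chain, its theory is well developed. Tsitsiklis and Van Roy [2] proved convergence and bounded the approximation error. Bhandari, Russo and Singal [3] gave finite-time bounds for a projected version. Srikant and Ying [4] removed the projection, for stepsizes that are small in terms of the mixing time and the conditioning of the problem. Samsonov et al. [5] obtained instance-independent stepsizes by discarding most of a Markovian sample. Recent work treats a regularized variant [6] and unprojected TD(0) with averaging [7].

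However, the single-trajectory results in these papers all rely on mixing. In SARSA the transition law changes at every step, and under ε-greedy exploration it depends discontinuously on the estimate. The behavior of linear SARSA(λ) is among the open questions listed by Sutton [8]. Gordon [9] proved convergence to a bounded region for episodic SARSA(0) with the policy frozen during each episode. Later analyses allow a change at every step, but use a projection and a Lipschitz policy map [10], [11]. To our knowledge, the following problem has remained open. *Is the original TD(λ) stable when its data are neither stationary nor mixing, as in online ε-greedy SARSA(λ), and for which stepsizes?*

The closest earlier work is that of Schapire and Warmuth [12], who proved loss bounds on arbitrary sequences. They analyzed a modified algorithm, TD\*(λ), which evaluates the next prediction with the updated weights. The modification matters. Their bounds for λ = 0 allow a stepsize independent of γ, and Theorem 4 shows that this is impossible for the original algorithm.

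Our approach comes from adaptive identification. Guo [13], [14] introduced conditional excitation to analyze tracking algorithms on data generated by feedback. Jin, Zheng and Guo [15] applied it to momentum LMS. Zheng, Jin and Guo [16] then treated Adam. They built one Lyapunov function from the parameter error and the algorithm's moving averages. They contracted it over blocks to bound the tracking error, and summed it to bound the prediction error without excitation. We follow this scheme, with the eligibility trace in the role of the first moment.

The new difficulty is that a TD update is not a gradient step, and it can point away from the solution even without noise. The classical proofs recover a descent direction by averaging under the stationary law; see [2] and the Dirichlet-form identities in [17], [18]. We replace that average by an identity that holds along every trajectory. Our contributions are as follows.

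1. *First,* we prove a finite-time tracking bound and almost sure boundedness under conditional excitation. The admissible stepsize does not depend on the data. This settles the stability of online linear SARSA(λ) under persistent exploration.
2. *Second,* we extend the classical approximation bound to arbitrary nonstationary data, with the best possible factor.
3. *Third,* we show that our stepsize range is optimal up to a universal constant, for all γ and λ. The counterexample has at most three states and two features.

Section II gives the problem and the algorithm. Section III states the results, and Section IV proves them. Section V works out three examples, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $\succeq$ is the semidefinite order. The letters $C,c$ denote positive universal constants that may change from line to line. For a sequence $f_t$ we write $\partial f_t=\gamma f_{t+1}-f_t$.

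## II. Problem formulation and algorithm

### A. Problem formulation

The features $\phi_t\in\mathbb R^d$ and rewards $r_t\in\mathbb R$ are adapted to a filtration $\{\mathcal F_t\}$. They may depend on the whole past, including the learner's estimates. For a discount factor $\gamma\in[0,1)$, the value at time $t$ is

$$v_t=\mathbb E\Big[\sum_{k\ge0}\gamma^k r_{t+k+1}\,\Big|\,\mathcal F_t\Big].$$

Hence $\zeta_{t+1}=r_{t+1}+\partial v_t$ is a martingale difference sequence. For deterministic data, $\zeta_t=0$ and $v_t$ is the realized return.

One objective is to predict $v_t$. The other is to track an adapted reference parameter $u_t\in\mathbb R^d$, whose drift and residual are

$$\Delta_t=u_t-u_{t-1},\qquad \varepsilon_{t+1}=r_{t+1}+\partial\phi_t^{\mathrm T}u_t .$$

### B. The TD(λ) algorithm

**Algorithm 1.** Choose $\lambda\in[0,1]$, a stepsize $\alpha>0$ and a deterministic $\theta_0$. Set $z_{-1}=0$. For $t\ge0$,

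$$z_t=\gamma\lambda z_{t-1}+\phi_t,\qquad \delta_t=r_{t+1}+\partial\phi_t^{\mathrm T}\theta_t,\qquad \theta_{t+1}=\theta_t+\alpha\delta_tz_t .$$

Throughout, we put

$$\beta=\gamma\lambda,\quad g=1-\gamma,\quad b=1-\beta,\quad \alpha_*=g^{1/2}b^{3/2},\quad a=\frac{\alpha}{b},\quad \eta=\frac{\alpha}{\alpha_*}=\frac{a}{\sqrt{gb}} .$$

Note that $g\le b\le1$ and $a\le\eta b$. The normalized trace $m_t=bz_t$ is a moving average of the features, and the algorithm becomes

$$m_t=\beta m_{t-1}+b\phi_t,\qquad \theta_{t+1}=\theta_t+a\delta_tm_t .$$

Its transition matrices are given by $\Phi(k,k)=I$ and $\Phi(t+1,k)=(I+am_t\partial\phi_t^{\mathrm T})\Phi(t,k)$.

## III. The main results

The squared error need not decrease along Algorithm 1. We therefore measure an error vector $x$ at time $t$ by the Lyapunov function $x^{\mathrm T}(I-aN_t)x$, where

$$N_t=m_t\phi_t^{\mathrm T}+\phi_tm_t^{\mathrm T}-\frac{1-\gamma\beta}{b}\,m_tm_t^{\mathrm T}-\frac b4(\phi_t-m_t)(\phi_t-m_t)^{\mathrm T}. \tag{1}$$

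### A. Parameter tracking

**Assumption 1 (Bounded features).** $\|\phi_t\|\le1$ a.s. for all $t$, and $\sup_t\mathbb E r_t^2<\infty$.

**Assumption 2 (Drift and residual).** $\mathbb E\|u_0\|^2<\infty$ and $\mathbb E\|\Delta_t\|^2\le C_\Delta^2$. There are adapted $G_t\in\mathbb R^d$ and $\psi_t\in\mathbb R$, and constants $\sigma,\tau,B\ge0$, such that for all $t$,

$$\mathbb E[\varepsilon_{t+1}m_t+G_{t+1}-G_t\mid\mathcal F_t]=\psi_tm_t,$$

$$\mathbb E\varepsilon_{t+1}^2\le\sigma^2,\qquad \mathbb E\|G_t\|^2\le\tau^2\sigma^2,\qquad \mathbb E\psi_t^2\le B^2 .$$

**Assumption 3 (Conditional excitation).** There are $\mu>0$ and an integer $h\ge1$ such that for all $t$,

$$\mathbb E\Big[\frac1h\sum_{i=t+1}^{t+h}\phi_i\phi_i^{\mathrm T}\,\Big|\,\mathcal F_t\Big]\succeq\mu I\quad\text{a.s.}$$

**Remark 1.** Assumption 2 imposes only moment bounds, since one may always take $G_t=0$ and $\psi_t=\mathbb E[\varepsilon_{t+1}\mid\mathcal F_t]$. If $v_t=\phi_t^{\mathrm T}u$ for a fixed $u$, then $u_t\equiv u$ gives $B=\tau=0$. The sequence $G_t$ is the usual Poisson-equation corrector [19]. It lets us cover the classical Markov setting as well (Example 2).

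Define

$$\chi=1+\frac{a^2h^2g}{b},\qquad \rho=\frac{ag\mu}{\chi},\qquad \mathcal R=\frac{B^2}{g^2}+\Big(\frac{a(1+\tau)}{g}+\frac{a^2}{g^2}+\frac{a^2\tau^2}{gb}\Big)\sigma^2 .$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha\le\alpha_*/400$. Then, for all $t\ge0$,*

$$\mathbb E\|\theta_t-u_t\|^2\le C\Big(e^{-c\rho t}\,\mathbb E\|\theta_0-u_0\|^2+\frac{\chi\mathcal R+a^2h^2\sigma^2}{\mu}+\frac{C_\Delta^2}{\rho^2}\Big).$$

**Remark 2.** The stepsize condition involves none of $h$, $\mu$, $\tau$ and $d$. When the value is linear in the features, the leading noise term is $a\sigma^2/(g\mu)$, and $h$ enters only at higher order in $a$. Taking $u_t=0$ shows that $\sup_t\mathbb E\|\theta_t\|^2<\infty$ under Assumptions 1 and 3 alone.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $|r_t|\le R$. Run Algorithm 1 with deterministic nonincreasing stepsizes satisfying $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then*

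$$\limsup_{t\to\infty}\|\theta_t\|\le\frac{CR}{(1-\gamma)\sqrt\mu}\quad\text{a.s.}$$

This radius has the optimal order, as the scalar example $\phi_t\equiv\sqrt\mu$, $r_t\equiv R$ shows.

### B. Prediction performance

Prediction requires no excitation. Put

$$\kappa=\frac{\gamma-\beta}{1-\gamma\beta},\qquad K=\frac1{1-\kappa^2},\qquad L_n(u)=\sum_{t=0}^n\mathbb E(\phi_t^{\mathrm T}u-v_t)^2,\qquad Z_n=\sum_{t=1}^n\mathbb E\zeta_t^2 .$$

**Theorem 3.** *Let Assumption 1 hold, let $\alpha\le\alpha_*/400$, and fix $u\in\mathbb R^d$ and $n\ge1$.*

*(i) Without further assumptions,*

$$\sum_{t=1}^n\mathbb E(\phi_t^{\mathrm T}\theta_{t-1}-v_t)^2\le K(1+C\eta)L_n(u)+CK\eta Z_n+\frac{C\|\theta_0-u\|^2}{ag}.$$

*(ii) If Assumption 2 holds with $u_t\equiv u$, and $n\ge\tau$, then*

$$\frac1n\sum_{t=1}^n\mathbb E\big(\phi_t^{\mathrm T}(\theta_{t-1}-u)\big)^2\le C\Big(\frac{\|\theta_0-u\|^2}{agn}+\mathcal R\Big).$$

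**Remark 3.** With $\eta$ of order $n^{-1/2}$, part (i) bounds the average error by $K$ times that of any fixed linear predictor, plus $O(n^{-1/2})$. The classical factor for ergodic chains has the same form with $(\gamma-\beta)/(1-\beta)$ in place of $\kappa$ (see [3]), so it is never smaller than $K$. At $\lambda=0$ and $\lambda=1$ we get $K=1/(1-\gamma^2)$ and $K=1$, the leading coefficients found in [12] for TD\*(λ). Example 3 shows that $K$ cannot be reduced.

### C. The stepsize threshold

**Theorem 4.** *There is a universal constant $C_0$ such that the following hold for all $\gamma\in[0,1)$ and $\lambda\in[0,1]$.*

*(i) If $\alpha\le\alpha_*/400$, then $\|\Phi(t,k)\|\le1.02$ for all $t\ge k$ and every feature sequence in the unit ball.*

*(ii) If $\alpha\ge C_0\alpha_*$, there is a deterministic cycle with at most three states, at most two features and zero rewards, satisfying Assumptions 1 and 3, on which $\theta_t$ diverges exponentially for some $\theta_0$.*

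*When $gb\le800^{-2}$, part (ii) holds with $C_0=360$.*

**Remark 4.** Let the cycle hold its state with a small probability $p$. The resulting chain is irreducible and aperiodic, and it follows the cycle for $t$ steps with probability at least $(1-p)^t$. For small $p$, TD(λ) therefore diverges in mean square on this chain too. In particular, no positive stepsize makes on-policy TD(0) stable for all discount factors.

## IV. Proofs of the main theorems

Under Assumption 1 we have $\|m_t\|\le1$. Since $1-\gamma\beta=b+\beta g\le2b$, we also have $\|N_t\|\le5$.

For an arbitrary real sequence $\varepsilon_{t+1}$, consider the recursion

$$x_{t+1}=x_t+a\delta_tm_t,\qquad \delta_t=\varepsilon_{t+1}+\partial\phi_t^{\mathrm T}x_t. \tag{2}$$

When $u_t\equiv u$, it is satisfied by $x_t=\theta_t-u$. Define $V_t=x_t^{\mathrm T}(I-aN_t)x_t$ and

$$s_t=m_t^{\mathrm T}x_t,\quad y_t=\phi_{t+1}^{\mathrm T}x_t,\quad p_t=(\phi_t-m_t)^{\mathrm T}x_t,\quad q_t=y_t-s_t,\quad \check y_t=s_t-\beta q_t,$$

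$$D_t^*=g(y_t^2+\check y_t^2)+(\gamma-\beta)(1+\beta)q_t^2,\qquad D_t=D_t^*+\frac b4(p_t^2-\beta^2q_t^2).$$

If $\eta\le1/400$, then

$$\tfrac{79}{80}\|x_t\|^2\le V_t\le\tfrac{81}{80}\|x_t\|^2. \tag{3}$$

**Lemma 1.** *On every trajectory,*

$$2s_t\,\partial\phi_t^{\mathrm T}x_t=x_t^{\mathrm T}(N_{t+1}-N_t)x_t-D_t. \tag{4}$$

*Moreover,*

$$\max(s_t^2,y_t^2)\le\frac{2D_t}{g},\quad p_t^2+q_t^2\le\frac{4D_t}{b},\quad (\partial\phi_t^{\mathrm T}x_t)^2\le\frac{18D_t}{b},\quad \|N_{t+1}x_t\|^2\le\frac{50D_t}{g}. \tag{5}$$

*Proof.* We drop the index $t$ from $x_t$ and the scalars. The trace recursion gives

$$m_{t+1}^{\mathrm T}x=s+bq,\qquad (\phi_{t+1}-m_{t+1})^{\mathrm T}x=\beta q,\qquad \partial\phi_t^{\mathrm T}x=\gamma q-gs-p .$$

Substituting into (1),

$$\begin{aligned}
&x^{\mathrm T}(N_{t+1}-N_t)x-2s\,\partial\phi_t^{\mathrm T}x-\tfrac b4(p^2-\beta^2q^2)\\
&\quad=2(s+q)(gs+bq)-(1-\gamma\beta)(2sq+bq^2)\\
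&\quad=2gs^2+2gb\,sq+b(1+\gamma\beta)q^2 .
\end{aligned}$$

Expanding $D^*$ gives the same polynomial, which proves (4).

Minimizing this polynomial over $s$ gives $D^*\ge bq^2/2$. Hence $D\ge D^*/2+bp^2/4$, and the second bound in (5) follows. The first follows because $s=(\check y+\beta y)/(1+\beta)$ lies between $y$ and $\check y$. For the third,

$$|\partial\phi_t^{\mathrm T}x|\le|p|+|q|+g|s|\le\sqrt{8D/b}+\sqrt{2gD}\le\sqrt{18D/b}.$$

Finally, $s+bq$ lies between $s$ and $y$. Therefore $\|N_{t+1}x\|\le|y|+3|s+bq|+|q|/2\le5\max(|s|,|y|)$. ∎

**Lemma 2.** *If $\eta\le1/400$, then on every trajectory*

$$V_{t+1}\le V_t-a(1-100\eta)D_t+2a\varepsilon_{t+1}s_t+3a^2\varepsilon_{t+1}^2+15a^2|\varepsilon_{t+1}|\sqrt{D_t/g}. \tag{6}$$

*Consequently,*

$$V_{t+1}\le V_t-\frac a2D_t+2a\varepsilon_{t+1}s_t+\Big(3a^2+\frac{225a^3}{g}\Big)\varepsilon_{t+1}^2, \tag{7}$$

$$V_{t+1}\le V_t-\frac a4D_t+\frac{9a}{g}\varepsilon_{t+1}^2. \tag{8}$$

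*Proof.* Expanding $V_{t+1}$ and using (4),

$$V_{t+1}=V_t-aD_t+2a\varepsilon_{t+1}s_t-2a^2\delta_t\,m_t^{\mathrm T}N_{t+1}x_t+a^2\delta_t^2\,m_t^{\mathrm T}(I-aN_{t+1})m_t .$$

By (5), the fourth term is at most

$$2a^2\big(|\varepsilon_{t+1}|+\sqrt{18D_t/b}\big)\sqrt{50D_t/g}\le60a\eta D_t+15a^2|\varepsilon_{t+1}|\sqrt{D_t/g}.$$

The fifth is at most $\frac{81}{80}a^2(36D_t/b+2\varepsilon_{t+1}^2)\le40a\eta D_t+3a^2\varepsilon_{t+1}^2$. This proves (6).

The last term of (6) is at most $aD_t/4+225a^3\varepsilon_{t+1}^2/g$, which gives (7). Then $2a|\varepsilon_{t+1}s_t|\le aD_t/4+8a\varepsilon_{t+1}^2/g$ gives (8). ∎

**Lemma 3.** *Allow time-varying gains $a_i$ in (2). For a window $t\le i<t'$, put $A=\sum_ia_i$ and $\Gamma=\sum_ia_i\phi_{i+1}\phi_{i+1}^{\mathrm T}$. Then*

$$x_t^{\mathrm T}\Gamma x_t\le\Big(\frac4g+\frac{72A^2}{b}\Big)\sum_ia_iD_i+4A^2\sum_ia_i\varepsilon_{i+1}^2 .$$

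*Proof.* We have $(\phi_{i+1}^{\mathrm T}x_t)^2\le2y_i^2+2\|x_i-x_t\|^2$. By Cauchy–Schwarz, $\|x_i-x_t\|^2\le A\sum_ja_j\delta_j^2$. Now use $y_i^2\le2D_i/g$ and $\delta_j^2\le36D_j/b+2\varepsilon_{j+1}^2$. ∎

***Proof of Theorem 1.*** Let $x_t$ solve (2) with $x_0=\theta_0-u_0$ and the residuals of Section II. By linearity,

$$\theta_t-u_t=x_t-\sum_{k=1}^t\Phi(t,k)\Delta_k. \tag{9}$$

All these variables are square integrable, since the coefficients of the recursion are bounded. Put

$$W_t=\mathbb E[V_t+2aG_t^{\mathrm T}x_t]+4a^2\tau^2\sigma^2 .$$

By (3) and $2a|G_t^{\mathrm T}x_t|\le\|x_t\|^2/4+4a^2\|G_t\|^2$,

$$\tfrac12\mathbb E\|x_t\|^2\le W_t\le2\mathbb E\|x_t\|^2+8a^2\tau^2\sigma^2. \tag{10}$$

*One step.* Assumption 2 and (5) give

$$\begin{aligned}
\mathbb E[\varepsilon_{t+1}s_t+G_{t+1}^{\mathrm T}x_{t+1}-G_t^{\mathrm T}x_t]
&=\mathbb E[\psi_ts_t+a\delta_tG_{t+1}^{\mathrm T}m_t]\\
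&\le B\sqrt{2\mathbb ED_t/g}+a\tau\sigma\big(\sigma+\sqrt{18\mathbb ED_t/b}\big).
\end{aligned}$$

Combining this with (7) and Young's inequality yields

$$W_{t+1}\le W_t-\frac a4\mathbb ED_t+Cag\mathcal R. \tag{11}$$

*One block.* The vector $x_t$ is $\mathcal F_t$-measurable. Lemma 3 with $A=ah$, together with Assumption 3, therefore gives

$$h\mu\,\mathbb E\|x_t\|^2\le\frac{72\chi}{g}\sum_{i=t}^{t+h-1}\mathbb ED_i+4a^2h^3\sigma^2 .$$

Let $\mathcal S=(\chi\mathcal R+a^2h^2\sigma^2)/\mu$. Since $\mu\le1$, we have $a^2\tau^2\sigma^2\le\mathcal S$. Also $ag\mathcal R\le\rho\mathcal S$. Summing (11) over the block and using (10),

$$W_{t+h}\le\Big(1-\frac{\rho h}{576}\Big)W_t+C\rho h\,\mathcal S .$$

Here $\rho h\le\mu\sqrt{gb}/2\le1/2$, because $\chi\ge2ah\sqrt{g/b}$. By (11), $W_t$ increases by at most $C\mathcal S$ within a block. Iterating over blocks gives

$$\mathbb E\|x_t\|^2\le C\big(e^{-c\rho t}\,\mathbb E\|x_0\|^2+\mathcal S\big).$$

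*Drift.* Repeat the argument from time $k$, with initial value $\Delta_k$, zero residuals and $G_t=0$. It gives $\mathbb E\|\Phi(t,k)\Delta_k\|^2\le Ce^{-c\rho(t-k)}C_\Delta^2$. By Minkowski's inequality, the sum in (9) has second moment at most $CC_\Delta^2/\rho^2$. ∎

***Proof of Theorem 2.*** Take $x_t=\theta_t$, $\varepsilon_t=r_t$ and $a_t=\alpha_t/b$. Consider times large enough that $\alpha_t\le\alpha_*/400$, and set $U_t=e^{6a_t}\theta_t^{\mathrm T}(I-a_tN_t)\theta_t$. Replacing $a_t$ by $a_{t+1}$ in the quadratic form multiplies it by at most $1+6(a_t-a_{t+1})$. Hence (8) gives

$$U_{t+1}\le U_t-\frac{a_t}4D_t+\frac{10a_tR^2}{g}. \tag{12}$$

Divide the late times into consecutive windows. Each is a union of blocks $[jh,(j+1)h)$ with total gain $A\in[\sqrt b/2,\sqrt b]$. This is possible because $a_t\to0$ and $\sum a_t=\infty$.

Let $Y_j=\sum_{i=jh+1}^{(j+1)h}\phi_i\phi_i^{\mathrm T}$. The martingale $\sum_ja_{jh}(Y_j-\mathbb E[Y_j\mid\mathcal F_{jh}])$ is bounded in $L^2$, so it converges a.s. On a window starting at $t$, replacing each $a_i$ by the first gain of its block changes $\Gamma$ by at most $ha_t$ in norm. By Assumption 3, almost surely $\Gamma\succeq\mu AI/2$ on all late windows.

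On such a window $[t,t')$, Lemma 3 gives

$$\frac{\mu A}2\|\theta_t\|^2\le\frac{76}{g}\sum_ia_iD_i+4AR^2 .$$

With (12), this yields $U_{t'}\le(1-cg\mu A)U_t+CAR^2/g$. So $\limsup U_t\le CR^2/(g^2\mu)$ along the window endpoints. Inside a window, $U_t$ increases by at most $10R^2/g$. The claim follows from (3). ∎

***Proof of Theorem 3.*** For (ii), sum (11) over $0\le t<n$, and use (10) and $y_t^2\le2D_t/g$. The corrector contributes $Ca\tau^2\sigma^2/(gn)$, which is at most $C\mathcal R$ when $n\ge\tau$.

For (i), let $x_t=\theta_t-u$ and $w_t=\phi_t^{\mathrm T}u-v_t$. Then $\varepsilon_{t+1}=\zeta_{t+1}+\partial w_t$. Sums below run over $0\le t<n$. Put $\mathsf D=\sum\mathbb ED_t$ and $\mathsf M=b(L_n(u)+Z_n)$. From this decomposition and (5),

$$b\sum\mathbb E\varepsilon_{t+1}^2\le C\mathsf M,\qquad b\sum\mathbb E(\delta_t^2+q_t^2)\le C(\mathsf M+\mathsf D). \tag{13}$$

Let $\ell_t=gs_t+bq_t$, so that $s_{t+1}-\gamma s_t=\ell_t+a\delta_tm_{t+1}^{\mathrm T}m_t$. Since $\mathbb E\zeta_{t+1}s_t=0$, summation by parts gives

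$$\sum\mathbb E\varepsilon_{t+1}s_t=\mathbb E[w_ns_n-w_0s_0]-\sum\mathbb E\,w_{t+1}(\ell_t+a\delta_tm_{t+1}^{\mathrm T}m_t).$$

Bound the boundary terms by $2|w_ts_t|\le\|x_t\|^2/(4a)+4aw_t^2$. Now sum (6) and divide by $a$. Using (3), (13), Cauchy–Schwarz and $a\le\eta b$, we obtain

$$(1-100\eta)\mathsf D+2\sum\mathbb Ew_{t+1}\ell_t\le\frac{2\|x_0\|^2}{a}-\frac{\mathbb E\|x_n\|^2}{2a}+C\eta\sqrt{\mathsf M(\mathsf M+\mathsf D)}. \tag{14}$$

By (5), $|\ell_t|\le4\sqrt{bD_t}$, so the second term on the left is at least $-8\sqrt{\mathsf M\mathsf D}$. Young's inequality then gives

$$\mathsf D\le C(\|x_0\|^2/a+\mathsf M). \tag{15}$$

Next, $|p_{t+1}-\beta q_t|\le2a|\delta_t|$, so $\beta^2q_t^2\le p_{t+1}^2+4a|\delta_tq_t|$. Telescoping, with $p_n^2\le4\|x_n\|^2$ and (13), gives

$$\sum\mathbb ED_t^*\le\mathsf D+\mathbb E\|x_n\|^2+C\eta(\mathsf M+\mathsf D).$$

Combining this with (14) and (15),

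$$\sum\mathbb E(D_t^*+2w_{t+1}\ell_t)\le C\|x_0\|^2/a+C\eta\mathsf M. \tag{16}$$

Finally, put $\vartheta=(1-\gamma\beta)/(1+\beta)$. Then $\vartheta(1-\kappa)=g$ and $\vartheta\kappa=(\gamma-\beta)/(1+\beta)$. It follows that

$$D_t^*=\vartheta(y_t^2+\check y_t^2-2\kappa y_t\check y_t),\qquad \ell_t=\vartheta(y_t-\kappa\check y_t).$$

The prediction error is $e_{t+1}=\phi_{t+1}^{\mathrm T}\theta_t-v_{t+1}=y_t+w_{t+1}$. Completing the square,

$$D_t^*+2w_{t+1}\ell_t=\vartheta\big[e_{t+1}^2/K-w_{t+1}^2+(\check y_t-\kappa e_{t+1})^2\big].$$

Insert this into (16) and drop the last square. Since $\vartheta\ge b/2$ and $\vartheta/K\ge g$, part (i) follows. ∎

***Proof of Theorem 4.*** Part (i) follows from (3) and (8) with zero residuals.

For (ii), let $\nu=\sqrt{gb}$. With zero rewards, scaling the features by a factor is equivalent to scaling $\alpha$ by its square. So it suffices to give a divergent example with $\|\phi_t\|\le3$ for a single value $a\le C_0\nu/9$.

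Suppose first that $\nu>1/800$. Take $\phi_t\equiv1$, so that $\theta_{t+1}=(1-ag(1-\beta^{t+1}))\theta_t$. Choose $a\in[3/g,4/g]$ such that no factor vanishes. The iterates diverge exponentially, and $a\le4/\nu^2\le4\cdot800^3\nu$.

Now let $\nu\le1/800$ and $a=40\nu\le1/20$. All sequences in the construction have period three. A bar denotes the periodic trace, that is, the periodic solution of $\bar f_t=\beta\bar f_{t-1}+bf_t$.

*The second feature.* Define $H_t$ through its trace,

$$(\bar H_0,\bar H_1,\bar H_2)=\big(1,\ 1+b,\ (1+\nu/2)^{-1}\big).$$

Put $\iota=1-\bar H_2\in(0,b/2]$. Then

$$H_0=1+\beta\iota/b\in[1,\tfrac32],\qquad H_1=2,\qquad H_2=b-\iota/b\in[-\tfrac12,1].$$

Hence $|\partial H_t|\le3$ and $\partial H_1+\partial H_2=\gamma H_0-2-gH_2\le-1/2$.

*The first feature.* For $\xi\in(0,1]$, let $f_t$ be the unique periodic solution of

$$\partial f_0=-1,\qquad \xi\,\partial f_1=a\,\partial H_1,\qquad \xi\,\partial f_2=1+\nu/2+a\,\partial H_2. \tag{17}$$

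We claim that at $\xi=1$,

$$\bar f_0>0,\qquad \Lambda:=(1+\nu/2)\bar f_2-\bar f_0>0. \tag{18}$$

Let $F$ be the mean of $f$ over a period. Summing (17) gives

$$3gF=-\nu/2-a(\partial H_1+\partial H_2)\ge19.5\,\nu .$$

Thus $F\ge6.5\,\nu/g\ge6.5$.

The vector $(\partial f_0,\partial f_1,\partial f_2)$ has norm at most 2. On sequences of period three and mean zero, the shift is orthogonal with eigenvalues $z=e^{\pm2\pi i/3}$. Both $|1-\gamma z|$ and $|1-\beta z|$ are at least 1. Therefore $\|f-F\|\le2$ and $\|\bar f-F\|\le2b$ as vectors in $\mathbb R^3$. It follows that $\bar f_0\ge F-2>0$ and $\Lambda\ge\nu F/2-3b\ge b/4$, which proves (18).

By continuity, we can fix $\xi<1$ so close to 1 that (18) still holds and $\omega=\sqrt{(1-\xi)/(a\bar f_0)}$ satisfies $\omega|f_t|\le1$. Set $\phi_t=(\omega f_t,H_t)^{\mathrm T}$. Then $\|\phi_t\|\le3$.

*An expanding orbit.* Run one period with the periodic trace $(\omega\bar f_t,\bar H_t)^{\mathrm T}$, starting from $x_0=(1,0)^{\mathrm T}$. By (17),

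$$\begin{aligned}
\delta_0&=-\omega, & x_1&=(\xi,\,-a\omega)^{\mathrm T},\\
\delta_1&=0, & x_2&=x_1,\\
\delta_2&=\omega(1+\nu/2), & x_3&=(1+a\omega^2\Lambda,\ 0)^{\mathrm T}.
\end{aligned}$$

So the period matrix $P$ has the eigenvalue $1+a\omega^2\Lambda>1$. The vector $x_3-x_0$ lies in the span of the features, and $H_1\ne0$. The features therefore span $\mathbb R^2$, and Assumption 3 holds with $h=3$.

*The initial trace.* The actual trace differs from the periodic one by $O(\beta^t)$. Hence $P_j=\Phi(3j+3,3j)$ converges to $P$. Each $P_j$ is invertible, since $a\|m_t\|\|\partial\phi_t\|\le18/20$.

Choose $\varrho\in(1,1+a\omega^2\Lambda)$ that is not the modulus of an eigenvalue of $P$. Split $x=x_++x_-$ along the expanding and contracting subspaces of $P/\varrho$, and put

$$Q(x)=\sum_{k\ge1}\|(P/\varrho)^{-k}x_+\|^2-\sum_{k\ge0}\|(P/\varrho)^kx_-\|^2 .$$

Then $Q(Px)-\varrho^2Q(x)=\varrho^2(\|x_+\|^2+\|x_-\|^2)$ is positive definite. So $Q(P_jx)\ge\varrho^2Q(x)$ for all $x$ and all $j$ at least some $j_0$. By invertibility, some $\theta_0$ gives $Q(\theta_{3j_0})>0$. For this $\theta_0$, $Q(\theta_{3j})$ grows at least like $\varrho^{2j}$. ∎

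## V. Examples

We illustrate the results with three analytical examples.

**Example 1 (Online SARSA(λ)).** Consider a Markov decision process with $S$ states, finitely many actions and bounded rewards. Suppose that it is communicating: every state can be reached from every other under some sequence of actions. Let $\phi_t$ be the feature vector of the current state–action pair, where the feature vectors lie in the unit ball and span $\mathbb R^d$. Actions may be chosen by any history-dependent rule that gives each action probability at least $\epsilon>0$. This includes ε-greedy selection from the current estimate.

Let $p_{\min}$ be the smallest positive transition probability. Given $\mathcal F_t$, each state–action pair is visited in the next $S$ steps with probability at least $(\epsilon p_{\min})^S$. Assumption 3 therefore holds with $h=S$.

By Theorem 1, the weights are bounded in mean square for every constant stepsize $\alpha\le\alpha_*/400$. By Theorem 2, with decreasing stepsizes they converge almost surely to a deterministic ball. By Theorem 3, the predictions compete with the best fixed linear approximation to the value of the policies actually followed. None of this needs a projection, a continuous policy map or a frozen policy. We make no claim that the weights converge to a point or that the policy becomes optimal.

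**Example 2 (A fixed ergodic chain).** Let the data come from a finite ergodic Markov reward process with mixing time $t_{\rm mix}$. Let $\mu_\pi>0$ be the smallest eigenvalue of the stationary mean of $\phi_t\phi_t^{\mathrm T}$. After $k$ steps, the total variation distance to stationarity is at most $\mathrm{tv}(k)=2^{-\lfloor k/t_{\rm mix}\rfloor}$. Hence Assumption 3 holds with $\mu=\mu_\pi/4$ and $h=O(t_{\rm mix}\log(2/\mu_\pi))$.

Take $u_t\equiv\theta^*$, the TD(λ) fixed point [2], at which $\varepsilon_{t+1}m_t$ has stationary mean zero. Let $\sigma^2$ bound the conditional second moment of the residual in every state. Splitting the trace into lags at most $k/2$ and lags above $k/2$ gives

$$\big\|\mathbb E[\varepsilon_{t+k+1}m_{t+k}\mid\mathcal F_t]\big\|\le2\sigma\big(\mathrm{tv}(\lceil k/2\rceil)+\beta^{k/2}\big).$$

Let $G_t$ be the sum of these conditional expectations over $k\ge0$. Then Assumption 2 holds with $B=0$ and $\tau=O(t_{\rm mix}+1/b)$.

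The steady-state bound in Theorem 1 is $O\big(a(t_{\rm mix}+1/b)\sigma^2/(g\mu_\pi)\big)$, plus explicit terms of higher order in $a$. This is the order obtained with a projection in [3]. Here it holds with no projection, no discarded data, and no stepsize condition involving $t_{\rm mix}$ or $\mu_\pi$.

**Example 3 (The factor $K$ is optimal).** Let $\omega/\pi\in(0,1)$ be rational. Take $\phi_t=\cos\omega t$, $v_t=\sin\omega t$ and $r_{t+1}=-\partial v_t$. The best linear predictor is $u=0$, with average squared error $1/2$.

Put $T=(1-\gamma e^{i\omega})/(1-\beta e^{i\omega})$ and $\theta^*=\tan\arg T$. For $u_t\equiv\theta^*$, the long-run mean of $\varepsilon_{t+1}m_t$ is $-\frac b2\operatorname{Re}[T(\theta^*+i)]=0$. This sequence is periodic up to a geometric transient, so $G_t=-\sum_{k<t}\varepsilon_{k+1}m_k$ is bounded and $B=0$. Theorem 1 gives $\limsup_t|\theta_t-\theta^*|^2=O(\alpha)$.

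As $\alpha\to0$, the ratio of the algorithm's average error to the best one therefore tends to $1+(\theta^*)^2=1/\cos^2\arg T$. As $\omega$ varies, $T$ is dense in a half of the circle with center $(1-\gamma\beta)/(1-\beta^2)$ and radius $(\gamma-\beta)/(1-\beta^2)$. Thus $\sup_\omega|\sin\arg T|=\kappa$, and the supremum of the ratio is $K$.

## VI. Conclusion

The stability of on-policy linear TD(λ) rests on the pathwise identity (4), which holds because each transition starts where the previous one ended. It needs neither stationarity, nor mixing, nor the Markov property. With conditional excitation, the identity gives tracking bounds and the stability of online SARSA(λ). Without excitation, it gives a prediction bound with the optimal approximation factor. The admissible stepsize has order exactly $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$. We have not optimized the constants in this threshold, and the analysis does not cover off-policy updates or nonlinear approximation.
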